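# Sharp oracle inequalities for group-analysis sparse regression with an arbitrary operator: the erasure profile determines the rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-design regression when the regression vector has few active groups after a linear analysis operator is applied. For every operator and every design, we construct an exponentially weighted aggregate (EWA) that satisfies a sharp oracle inequality on the whole parameter space. Its remainder is the Legendre transform of an erasure profile, which records the dimension of the kernel of the randomly subsampled operator. Explicit consequences include rates that are divided by the redundancy of the operator. We also prove a converse for each operator. No estimator admits, for all designs, a remainder that is concave in the sparsity and smaller than ours by more than a factor $O(\ln\ln p)$, where $p$ is the dimension. For total variation and fused Lasso operators, this factor is an absolute constant.

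*Key words:* exponential weighted aggregation, group-analysis sparsity, sparse oracle inequality, minimax rate, leverage scores, random contraction.

*AMS subject classifications.* 62G08, 62C20.

## 1. Introduction

### 1.1. Problem statement

We observe $Y=f+\xi\in\mathbb R^n$, where $f$ is unknown and $\xi$ is noise. Given a design $X\in\mathbb R^{n\times p}$ and a link $\mathscr L$ acting entrywise, we approximate $f$ by $f_\theta=\mathscr L(X\theta)$. The loss is $\|\cdot\|_n^2=\|\cdot\|^2/n$.

An analysis operator $D^\top\in\mathbb R^{q\times p}$ is split into $L$ blocks $B_1,\dots,B_L$ of $G$ rows each. The vector $\theta$ is group-analysis sparse when
$$\|D^\top\theta\|_{0,\mathcal G}=\#\{\ell:B_\ell\theta\ne0\}$$
is small. We look for the smallest remainder $r$ in a sharp sparse oracle inequality (SOI)
$$\mathbb E\|\widehat f-f\|_n^2\le\inf_{\theta\in\mathbb R^p}\big\{\|f_\theta-f\|_n^2+r(\theta)\big\},$$
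and for the way it depends on $D$.

### 1.2. Overview of previous work

#### 1.2.1. EWA under group-analysis sparsity

Building on Dalalyan and Tsybakov [7], Luu, Fadili and Chesneau [15, Theorem 5.1] state a sharp SOI when $D$ is a frame. They make the rate explicit for invertible $D$ and for $\theta$ in a bounded set. With $s$ active groups, and with the dependence on $G$ displayed, it is of order $sG\ln(L)/n$. They ask whether the frame assumption can be removed. For redundant frames, their statement needs a correction (Remark 5.1).

#### 1.2.2. Aggregation of sparsity patterns

Rigollet and Tsybakov [17] aggregate projection estimators using the inequality of Leung and Barron [14]; see Bellec [2] for bounds in deviation. They treat invertible operators and group sparsity under no condition on the design. Counting patterns in this way gives the order $s(G+\ln(eL/s))/n$. This is optimal for $D=I_p$, but it ignores linear dependencies between the blocks.

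#### 1.2.3. Redundant operators

Guarantees for convex analysis penalties involve compatibility constants [11, 16]. Giryes, Plan and Vershynin [10] show that the dimension of the cosparse subspaces does not describe the difficulty of estimation.

The closest result that exploits redundancy is due to Fan and Guan [8]. For denoising on a graph, they weight the edges by effective resistances, or by any point of the spanning tree polytope. They obtain the minimax rate for the weighted sparsity with a polynomial-time estimator. In their work the design is the identity, $G=1$, and the leading constant exceeds one.

### 1.3. Contributions

- We prove a sharp SOI for every $D$ and $X$, with a remainder given by the erasure profile of $D$ (Theorem 5.1). This answers the question of [15]. In linear regression, the remainder does not depend on the size of $\theta$.
- We show that this remainder is optimal for each $D$, among remainders that are concave in the sparsity and valid for all designs (Theorem 6.1). The loss is at most $O(\ln\ln p)$, and it is constant for total variation on any graph and for the fused Lasso.
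- We derive explicit rates (Corollary 5.1). For a tight frame with orthonormal blocks, the remainder has order $(p/q)\,s(G+\ln(L/s))/n$. This gains the redundancy $q/p$ over pattern counting. The corollary also extends the weighted rate of [8] to all operators, groups and designs, with leading constant one.
- For frames, we cover approximately sparse coefficients (Theorem 5.2). The remainder has the form of that in [15], but the contribution of each group is capped at a level proportional to its leverage.

The upper bound uses the idea behind Karger's random contraction [12] and its hypergraph version [13]. A related principle for binary codes, which bounds weight distributions through erasures, is due to Samorodnitsky [18]. The converse combines local entropy [4], double sampling [20] and Forster–Barthe rescaling [1, 9] in an iteration that appears to be new.

### 1.4. Paper organization

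Section 2 fixes notation, and Section 3 gives the PAC-Bayesian inequality that we use. Section 4 defines the estimator. Sections 5 and 6 contain the upper and lower bounds, and Section 7 lists open questions. Proofs are in Section 8.

## 2. Notations and Preliminaries

**Vectors and matrices.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^+$ for the pseudo-inverse, and $\ln_+=\max(\ln,0)$. A design is *normalized* if its columns have norm $\sqrt n$. The symbols $C,C_0,C_1$ denote absolute constants.

**Arrangements.** An *arrangement* is a finite-dimensional real space $V$, together with finitely many linear maps $B_\ell$ from $V$ into Euclidean spaces and rates $c_\ell>0$. For a vector $\theta$ and a subspace $U$, put
$$c(\theta)=\sum_{B_\ell\theta\neq0}c_\ell,\qquad c(U)=\sum_{B_\ell U\neq\{0\}}c_\ell .$$
Let $N_\ell(t)$ be independent Poisson processes of rates $c_\ell$. The *random kernel* is
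$$K(t)=\{\theta\in V: B_\ell\theta=0\text{ whenever }N_\ell(t)\ge1\}.$$
The arrangement is *scalar* if all the $B_\ell$ are linear forms. It is *$\lambda$-strong* if $c(U)\ge\lambda\dim U$ for every subspace $U$.

**Lemma 2.1.** *Let $\lambda>0$ and $b\ge0$. If $\sum_\ell c_\ell\dim(B_\ell U)\ge\lambda(\dim U-b)$ for every subspace $U$, then $\mathbb E\dim K(t)\le b+e^{-\lambda t}\dim V$.*

The next lemma is a variant of the rescaling results in [1, 5, 9]. We include a proof.

**Lemma 2.2.** *In a $\lambda$-strong scalar arrangement, one can multiply the $B_\ell$ by positive numbers and choose a Euclidean norm on $V$ such that $\|B_\ell\|\le1$ for all $\ell$, and $\sum_\ell c_\ell(B_\ell\theta)^2=\frac\lambda2\|\theta\|^2$ for all $\theta$.*

**Two classical inequalities.** For independent random symmetric matrices $M_\ell$ with finite exponential moments, Tropp [19, Lemma 3.4] gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_\ell M_\ell\Big)\le\operatorname{tr}\exp\Big(\sum_\ell\ln\mathbb Ee^{M_\ell}\Big).\tag{2.1}$$
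Fano's inequality [21] concerns $M$ distributions whose pairwise Kullback–Leibler divergences are at most $\eta$. Every test between them has average error probability at least $1-(\eta+\ln2)/\ln M$.

## 3. PAC-Bayesian type oracle inequalities

We use the noise condition of [15] with $t_0=\infty$, the case retained in [15, Remark 4.1].

**(P)** The noise $\xi$ is centered and square integrable. There is $v>0$ with the following property. For all $v'>v$ and all small enough $\gamma>0$, there is a random vector $\zeta$, on an enlarged probability space, such that $\xi+\zeta$ has the law of $(1+\gamma)\xi$, $\mathbb E[\zeta\mid\xi]=0$, and
$$\ln\mathbb E[e^{\langle x,\zeta\rangle}\mid\xi]\le\gamma v'\|x\|^2\qquad\text{for all }x\in\mathbb R^n .$$

Gaussian noise with covariance $\Sigma$ satisfies (P) with $v=\|\Sigma\|$. Throughout, (P) holds and the temperature satisfies $\beta\ge4v$. The link is twice continuously differentiable, and
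$$C_{f,\mathscr L}=\|\mathscr L'\|_\infty^2+\|\mathscr L''\|_\infty(\|\mathscr L\|_\infty+\|f\|_\infty)$$
is finite. For the identity link, $C_{f,\mathscr L}=1$.

To each subspace $V\subseteq\mathbb R^n$ of dimension $d$ we attach a measure $\pi_V$ on $V$, with $\pi_{\{0\}}=\delta_0$. We also define a function $\Lambda$.

- For the identity link, $\pi_V$ is the multiple of Lebesgue measure with $\int e^{-\|u\|^2/\beta}\pi_V(du)=e^{-d/2}$, and $\Lambda\equiv1$.
- For other links, $\pi_V=\sum_{j\ge0}2^{-j-1}\mathcal N(0,2^j\beta I_V)$, and $\Lambda(x)=1+3\ln\big(4(1+C_{f,\mathscr L})(1+x/\beta)\big)$.

Let $\omega$ be an index with law $\nu$. It determines, measurably, a vector $a_\omega\in\operatorname{Im}X$ and a subspace $V_\omega\subseteq\operatorname{Im}X$ taken from a countable family. Put $\pi(d\omega,du)=\nu(d\omega)\pi_{V_\omega}(du)$ and $F=\mathscr L(a_\omega+u)$. The EWA is
$$\widehat f=\int F\,d\mu_Y,\qquad d\mu_Y\propto e^{-\|Y-F\|^2/\beta}\,d\pi.\tag{3.1}$$

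**Proposition 3.1.** *Let $\theta\in\mathbb R^p$, let $Q$ be a law for $\omega$, and let $u_\omega\in V_\omega$ be measurable with $\int(a_\omega+u_\omega)\,dQ=X\theta$. Then*
$$\begin{aligned}\mathbb E\|\widehat f-f\|^2\le{}&\|f_\theta-f\|^2+C_{f,\mathscr L}\int\|a_\omega+u_\omega-X\theta\|^2dQ\\&+\beta\,\mathrm{KL}(Q,\nu)+\frac\beta2\int\Lambda(\|u_\omega\|^2)\dim V_\omega\,dQ .\end{aligned}$$

**Related work.** The proof follows [6, 7], with a modification that allows the improper measures $\pi_V$. For Gaussian noise and projection estimators, an inequality of this type is [17, Theorem 4.1]. The gains below come from the choice of $\nu$ and $Q$.

## 4. EWA estimator

### 4.1. Weighted group-analysis sparsity

The operator $D$ is arbitrary; we only discard blocks equal to zero. Put $d_0=\dim\ker D^\top$. Fix weights $w_\ell>0$, and write
$$w(S)=\sum_{\ell\in S}w_\ell,\qquad S(\theta)=\{\ell:B_\ell\theta\ne0\},\qquad w(\theta)=w(S(\theta)).$$
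The choice $w\equiv1$ gives $w(\theta)=\|D^\top\theta\|_{0,\mathcal G}$. Another natural choice is given by the *leverages*
$$\rho_\ell=\|B_\ell(DD^\top)^+B_\ell^\top\|\in\,]0,1].$$
The explicit rates of Corollary 5.1 use the following condition, familiar from Brascamp–Lieb inequalities [3]. Theorems 5.1 and 6.1 do not need it.

**(W)** For every subspace $U\subseteq\mathbb R^p$, $\ \dim U\le d_0+\sum_\ell w_\ell\dim(B_\ell U)$.

**Lemma 4.1.** *Condition (W) holds whenever $w_\ell\ge\rho_\ell$ for all $\ell$.*

### 4.2. The erasure profile

For $J\subseteq\{1,\dots,L\}$, let $K_J=\bigcap_{\ell\in J}\ker B_\ell$. Let $J_t$ contain each $\ell$ independently with probability $1-e^{-tw_\ell}$. The other blocks are erased.

**Definition 4.1.** The *erasure profile* and the *rate function* of $(D,w)$ are
$$H(t)=\max_{S\subseteq\{1,\dots,L\}}\big\{\mathbb E\dim K_{J_t\setminus S}-t\,w(S)\big\},\qquad\Omega(s)=\inf_{t\ge0}\{ts+H(t)\}.$$

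The function $H$ is continuous, non-negative and non-increasing, with $H(0)=p$. The function $\Omega$ is concave and non-decreasing.

When $G=1$, we have $\dim K_{J\setminus S}\le\dim K_J+|J\cap S|$, so that simply
$$H(t)=\mathbb E\dim K_{J_t}.$$
For $D=I_p$ and $w\equiv1$, this gives $H(t)=pe^{-t}$ and $\Omega(s)=s\ln(ep/s)$ for $0<s\le p$. For the incidence operator of a graph, $H(t)$ is the expected number of clusters in bond percolation.

### 4.3. Choice of prior

For $k=1,\dots,p$, let $t_k=\inf\{t\ge0:H(t)\le k\}$. Draw $k$ with probability proportional to $2^{-k}$ among the indices with $t_k<\infty$. This set is not empty, since $t_p=0$. Then draw $J$ with the law of $J_{t_k}$. Our estimator is (3.1) with
$$\omega=(k,J),\qquad a_\omega=0,\qquad V_\omega=XK_J.\tag{4.1}$$
It requires no knowledge of the sparsity, and it is unchanged if all the weights are multiplied by a constant. For the identity link, it is a weighted average of the projections of $Y$ on the spaces $XK_J$.

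## 5. Group-analysis sparse oracle inequality

**Theorem 5.1 (General group-analysis SOI).** *For every $X$, $D$ and $w$, the estimator (4.1) satisfies*
$$\mathbb E\|\widehat f-f\|_n^2\le\inf_{\theta\in\mathbb R^p}\Big\{\|f_\theta-f\|_n^2+\frac\beta n\Big(1+\frac{\Lambda(\|X\theta\|^2)}2\Big)\big(\Omega(w(\theta))+1\big)\Big\}.$$
*In particular, for the identity link, $\xi\sim\mathcal N(0,\sigma^2I_n)$ and $\beta=4\sigma^2$, the remainder is $6\sigma^2(\Omega(w(\theta))+1)/n$.*

**Corollary 5.1.** *Under (W), $\Omega(0)\le d_0$ and, for $s>0$,*
$$\Omega(s)\le d_0+s\Big(G+1+\ln_+\frac p{Gs}\Big).\tag{5.1}$$
*For the estimator built with $w\equiv1$, Theorem 5.1 holds with $\Omega(w(\theta))$ replaced by the right side of (5.1) at $s=(\max_\ell\rho_\ell)\,\|D^\top\theta\|_{0,\mathcal G}$.*

**Example 5.1 (Redundancy).** Suppose that $B_\ell B_\ell^\top=I_G$ and $DD^\top=(q/p)I_p$. This holds for overlapping groups that cover all coordinates equally often. Then $\rho_\ell=p/q$. With $s$ active groups and the identity link, the remainder is at most
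$$\frac{3\beta}{2n}\Big[1+\frac pq\,s\Big(G+1+\ln\frac Ls\Big)\Big].$$

**Example 5.2 (No logarithm).** The erasure profile can improve on (5.1). Split $\theta$ into segments of length $r\ge\ln p$, and analyze each segment by $2r$ linear forms in general position. Take $G=1$ and $w\equiv1$. A segment contributes to the kernel only if more than $r$ of its forms are erased. Hence $H(t)\le p\,4^re^{-tr}$, and $t=1+\ln4$ gives $\Omega(s)\le3s+1$.

We now turn to approximate sparsity. Let $g>0$ be such that $g(\|z\|)$ is proportional to a probability density on $\mathbb R^G$ with finite second moment $m_g=\mathbb E\|z\|^2$. Assume the following.

**(G)** For all $z,z^*$, $\ g(\|z-z^*\|)/g(\|z\|)\le e^{\psi(\|z^*\|)}$, where $x\mapsto\psi(\sqrt x)$ is concave.

In the notation of [15], $\psi=\lambda\ln h$. Both families of priors studied there satisfy (G).

**Theorem 5.2 (Approximate sparsity).** *Let $X$ be normalized, let $DD^\top\succeq\kappa I_p$ with $\kappa>0$, and assume (G). Put $\Lambda_\theta=\Lambda(np\|D^\top\theta\|^2/\kappa)$. For every $t>0$, there is an EWA of the form (3.1) such that*
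$$\begin{aligned}\mathbb E\|\widehat f-f\|_n^2\le\inf_{\theta\in\mathbb R^p}\Big\{&\|f_\theta-f\|_n^2+\frac\beta n\sum_{\ell=1}^L\min\big(\psi(\|B_\ell\theta\|),\ \rho_\ell(t+2G\Lambda_\theta)\big)\\&+\frac\beta n\Lambda_\theta\,pe^{-t/5}\Big\}+\frac{4C_{f,\mathscr L}\,m_g\,p}{G\kappa}.\end{aligned}$$

Take the identity link, $t=5\ln(2p)$ and $D$ invertible, so that $m_g$ is the constant $K^D_{1,g}$ of [15]. The remainder above is then at most twice that of [15, Theorem 5.1]. It also stays bounded when coefficients of $D^\top\theta$ tend to infinity.

**Remark 5.1.** For redundant frames, [15, Theorem 5.1] does not hold as stated. Take the identity link and
$$n=p,\quad X=\sqrt n\,I_n,\quad f=0,\quad\xi\sim\mathcal N(0,I_n),\quad\beta=4,\quad G=1.$$
Let $D=[I_n\ \cdots\ I_n]$ consist of $m$ copies of the identity. In the notation of [15], choose $a=1$, $R=\infty$ and $g(x)=e^{-\sqrt n x/m}$. Then $\kappa=m$, $K^D_{1,g}=2/n$, and one may take $\lambda=1$ and $h=1/g$.

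As $\alpha\to0$, the stated bound at $\theta=0$ tends to $4/n+4/m$. The risk tends to $\mathbb E\,\delta(\xi_1)^2$, where $\delta(y)$ is the mean of the density proportional to $e^{-(y-u)^2/4-|u|}$. This is a positive absolute constant, so the bound fails for large $n$ and $m$. The step at fault is [15, (9.11)], which requires $\operatorname{Im}D^\top$ to be stable under a sign change of one block.

## 6. Optimality for every analysis operator

In this section the link is the identity and $\xi\sim\mathcal N(0,I_n)$. Other variances follow by scaling. Define the minimax risk at sparsity $s$ for the worst normalized design:
$$\mathcal R(s)=\sup_{n,X}\ \inf_{\widetilde f}\ \sup_{w(\theta)\le s}\mathbb E_{f=X\theta}\|\widetilde f-X\theta\|^2 .$$
The estimator $\widetilde f$ may depend on $X$, $D$, $w$ and $s$. The least concave majorant of $\mathcal R$ is
$$\overline{\mathcal R}(s)=\inf\{as+b:\ a>0,\ \mathcal R(m)\le am+b\text{ for all }m\ge0\}.$$

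**Definition 6.1.** Let $\Delta\ge1$. The operator $D$ is *$\Delta$-balanced* if, for every $J$, there is a random vector $\theta\in K_J$ such that

- $\max_\ell\|B_\ell\theta\|\le\Delta$ almost surely;
- $\mathbb P(\|B_\ell\theta\|\ge1)\ge1/2$ for every $\ell$ with $B_\ell K_J\ne\{0\}$.

Suppose that each row of $D^\top$ is $0$, $e_i$ or $e_i-e_j$. Then $K_J$ consists of the vectors that are constant on the components of a graph and vanish on some of them. Giving the other components independent uniform values in $\{0,1\}$ shows that $D$ is $\sqrt G$-balanced. This covers total variation on any graph and the fused Lasso ($G=1$), isotropic total variation of images ($G=2$), and overlapping groups.

**Theorem 6.1.** *Let $T=\ln\ln(16p)$. For every $D$, $w$ and $s\ge0$,*
$$\tfrac16\,\overline{\mathcal R}(s)\ \le\ \Omega(s)+1\ \le\ C\,T\,\big(\overline{\mathcal R}(s)+1\big).$$
*If $D$ is $\Delta$-balanced, the same holds with $T=\ln(3\Delta)$.*

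Suppose that, for each normalized design, some estimator satisfies an oracle inequality with remainder $r(w(\theta))/n$, where $r$ is concave and does not depend on the design. The leading constant may be arbitrary. Taking $f=X\theta$ shows that $r$, which we may assume non-decreasing, dominates $\overline{\mathcal R}$. Hence $\Omega+1\le CT(r+1)$.

This applies to remainders of the form $s(G+\ln(eL/s))$. By the freedom in $w$, it also applies to every remainder that charges a fixed positive cost to each active group.

## 7. Conclusion

For each analysis operator, the erasure profile yields a sharp oracle inequality on all designs. It also identifies the best concave remainder, up to a factor that is at most doubly logarithmic in $p$ and is constant for balanced operators with bounded $\Delta$. We do not know whether this factor can always be made constant. Our results are statistical: we give no polynomial-time algorithm, and the Langevin schemes of [15] do not apply directly to these priors.

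## 8. Proofs

### 8.1. Proofs of Section 2

**Proof of Lemma 2.1.** When $N_\ell$ jumps, the dimension of $K(t)$ drops by $\dim(B_\ell K(t^-))$. Thus $h(t)=\mathbb E\dim K(t)$ satisfies
$$h'(t)=-\mathbb E\sum_\ell c_\ell\dim(B_\ell K(t))\le-\lambda(h(t)-b).$$
Integrating gives the claim. □

**Proof of Lemma 2.2.** Identify $V$ with $\mathbb R^d$, where we may assume $d\ge1$. The forms $B_\ell$ span the dual space, because their common kernel $U$ has $c(U)=0$. For $x_\ell\ge0$, set
$$M(x)=\sum_\ell e^{-x_\ell}B_\ell^\top B_\ell,\qquad\Gamma(x)=\ln\det M(x)+\frac2\lambda\sum_\ell c_\ell x_\ell .$$
Choose a basis $I$ among the forms greedily, in increasing order of $x_\ell$. For $y\ge0$, let $U_y=\bigcap_{x_\ell\le y}\ker B_\ell$. Then
$$\#\{\ell\in I:x_\ell>y\}=\dim U_y\le\frac{c(U_y)}\lambda\le\frac1\lambda\sum_{x_\ell>y}c_\ell .$$
Integration in $y$ gives $\sum_{\ell\in I}x_\ell\le\lambda^{-1}\sum_\ell c_\ell x_\ell$. There are finitely many bases, so the Cauchy–Binet formula yields $\Gamma(x)\ge\text{const}+\lambda^{-1}\sum_\ell c_\ell x_\ell$.

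Hence $\Gamma$ attains its minimum on the orthant. Its partial derivatives are non-negative at a minimizer $x$, which means that
$$e^{-x_\ell}B_\ell M(x)^{-1}B_\ell^\top\le2c_\ell/\lambda .$$
Take $\|\theta\|^2=\theta^\top M(x)\theta$ and multiply $B_\ell$ by $(\lambda e^{-x_\ell}/(2c_\ell))^{1/2}$. □

### 8.2. Proofs of Section 3

**Proof of Proposition 3.1.** We may assume that the right side is finite. Put
$$Z(y)=\int e^{-\|y-F\|^2/\beta}d\pi,\qquad m(y)=\int F\,d\mu_y,\qquad\mathcal V(y)=\int\|F-m(y)\|^2d\mu_y .$$
For both choices of $\pi_V$, we have $\int e^{-\|y-F\|^2/(2\beta)}d\pi\le1$. For the Lebesgue choice, this is because $(2/e)^{d/2}\le1$. Thus $Z\le1$ and $\int e^{\|y-F\|^2/(2\beta)}d\mu_y\le1/Z(y)$.

Restricting $\pi$ to a set of positive mass on which $F$ is bounded gives $-\ln Z(y)=O(1+\|y\|^2)$. By Jensen's inequality and the triangle inequality,
$$\|m(y)\|^2,\qquad\mathcal V(y),\qquad\ln\int e^{\|F-m(y)\|^2/(4\beta)}d\mu_y$$
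are also $O(1+\|y\|^2)$. This justifies the expectations and the limit below.

*Step 1: the noise term.* The function $\Psi(y)=\ln Z(y)+\|y\|^2/\beta$ is convex, with gradient $2m(y)/\beta$. By (P) and conditional Jensen,
$$\begin{aligned}\frac{2\gamma}\beta\mathbb E\langle\xi,\widehat f\rangle&\le\mathbb E[\Psi(Y+\gamma\xi)-\Psi(Y)]\\&=\mathbb E[\Psi(Y+\zeta)-\Psi(Y)-\langle\zeta,\nabla\Psi(Y)\rangle]\\&=\mathbb E\ln\int e^{2\langle\zeta,F-\widehat f\rangle/\beta}d\mu_Y\le\mathbb E\ln\int e^{4\gamma v'\|F-\widehat f\|^2/\beta^2}d\mu_Y .\end{aligned}$$
Divide by $\gamma$ and let $\gamma\downarrow0$; the integrand of the last expectation decreases to $4v'\mathcal V(Y)/\beta^2$. Letting $v'\downarrow v$ and using $\beta\ge4v$, we obtain
$$2\,\mathbb E\langle\xi,\widehat f\rangle\le\mathbb E\mathcal V(Y).\tag{8.1}$$

*Step 2: the variational inequality.* We claim that $\mathrm{KL}(\mu_y,\pi)\ge0$. This is clear when $\pi$ is a probability measure. For the identity link, the normalization of $\pi_V$ gives
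$$\mathrm{KL}\big(\mathcal N(u_0,\tfrac\beta2I_V),\pi_V\big)=0\qquad\text{for all }u_0\in V.\tag{8.2}$$
Under $\mu_y$, the law of $u$ given $\omega$ is such a Gaussian. The claim follows from the chain rule.

Let $\bar Q$ be a law for $(\omega,u)$. Since $\mathrm{KL}(\bar Q,\mu_Y)\ge0$,
$$\|Y-\widehat f\|^2+\mathcal V(Y)+\beta\,\mathrm{KL}(\mu_Y,\pi)=-\beta\ln Z(Y)\le\int\|Y-F\|^2d\bar Q+\beta\,\mathrm{KL}(\bar Q,\pi).$$
Expand $Y=f+\xi$, take expectations, and use (8.1). This gives
$$\mathbb E\|\widehat f-f\|^2\le\int\|F-f\|^2d\bar Q+\beta\,\mathrm{KL}(\bar Q,\pi).\tag{8.3}$$

*Step 3: the choice of $\bar Q$.* Draw $\omega$ from $Q$, and then $u$ from $\mathcal N(u_\omega,\tau^2I_{V_\omega})$. The second derivative of $x\mapsto(\mathscr L(x)-f_i)^2$ is at most $2C_{f,\mathscr L}$, and $a_\omega+u$ has mean $X\theta$. By Taylor's formula,
$$\int\|F-f\|^2d\bar Q\le\|f_\theta-f\|^2+C_{f,\mathscr L}\int\big(\|a_\omega+u_\omega-X\theta\|^2+\tau^2\dim V_\omega\big)dQ .$$
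By (8.3) and the chain rule, it remains to choose $\tau$ so that, whenever $u_0\in V$ and $d=\dim V\ge1$,
$$C_{f,\mathscr L}\tau^2d/\beta+\mathrm{KL}\big(\mathcal N(u_0,\tau^2I_V),\pi_V\big)\le\tfrac d2\Lambda(\|u_0\|^2).\tag{8.4}$$
For the identity link, take $\tau^2=\beta/2$ and use (8.2).

Otherwise, take $\tau^2=\beta/(2+2C_{f,\mathscr L})$, so that the first term is at most $d/2$. Let $A=1+\|u_0\|^2/\beta$, and pick $j\ge0$ with $A\le2^j<2A$. Keep only the $j$-th component of $\pi_V$. Since $2^j\beta\ge\tau^2+\|u_0\|^2/d$, the divergence is at most
$$(j+1)\ln2+\frac d2\ln\frac{2^j\beta}{\tau^2}\le\frac{3d}2\ln\big(4A(1+C_{f,\mathscr L})\big).$$
This proves (8.4). □

### 8.3. Proofs of Section 4

**Proof of Lemma 4.1.** Put $E_\ell=B_\ell((DD^\top)^+)^{1/2}$. Then $\|E_\ell\|^2=\rho_\ell$, and $\sum_\ell E_\ell^\top E_\ell$ is the orthogonal projector on $\operatorname{Im}D$. Let $P$ be the orthogonal projector on $U'=(DD^\top)^{1/2}U\subseteq\operatorname{Im}D$. Since $E_\ell U'=B_\ell U$,
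$$\dim U-d_0\le\dim U'=\sum_\ell\operatorname{tr}(E_\ell PE_\ell^\top)\le\sum_\ell\rho_\ell\dim(B_\ell U).\qquad\square$$

### 8.4. Proofs of Section 5

**Proof of Theorem 5.1.** Fix $\theta$ and $t\ge0$. Put $S=S(\theta)$, $s=w(S)$ and $k=\max(1,\lceil H(t)\rceil)$. Then
$$k\le\min(p,H(t)+1),\qquad t_k\le t,\qquad H(t_k)\le k .$$
Let $Q$ be the prior $\nu$ conditioned on this value of $k$ and on $J\cap S=\emptyset$. The conditioning event has probability at least $2^{-k}e^{-t_ks}$, so $\mathrm{KL}(Q,\nu)\le t_ks+k$.

Under $Q$, the set $J$ has the law of $J_{t_k}\setminus S$. Hence $\theta\in K_J$ and, by Definition 4.1,
$$\int\dim V_\omega\,dQ\le\mathbb E\dim K_{J_{t_k}\setminus S}\le t_ks+k .$$
Apply Proposition 3.1 with $u_\omega=X\theta$. Finally, use $t_ks+k\le ts+H(t)+1$ and minimize over $t$. □

**Proof of Corollary 5.1.** By (W), every $S$ and $U$ satisfy
$$\sum_{\ell\notin S}w_\ell\dim(B_\ell U)\ge\dim U-d_0-Gw(S).$$
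Lemma 2.1 gives $\mathbb E\dim K_{J_t\setminus S}\le d_0+Gw(S)+pe^{-t}$. Therefore $H(t)\le d_0+pe^{-t}$ for $t\ge G$.

For $s=0$, let $t\to\infty$. For $s>0$, take $t=G+\ln_+(p/(Gs))$, for which $pe^{-t}\le Gse^{-G}\le s$. The last assertion follows from Lemma 4.1, because the constant weights $1$ and $\max_\ell\rho_\ell$ define the same estimator. □

**Proof of Theorem 5.2.** *The prior.* Put $W=(DD^\top)^{1/2}$ and $E_\ell=B_\ell W^{-1}$. Then $\sum_\ell E_\ell^\top E_\ell=I_p$ and $\|E_\ell\|^2=\rho_\ell$. The index is $\omega=(N_\ell,z_\ell)_{\ell\le L}$, with independent components. Here $N_\ell$ is Poisson with mean $t\rho_\ell$, and $z_\ell$ has density proportional to $g(\|\cdot\|)$.

Set $\alpha_\ell^2=N_\ell/(t\rho_\ell)$ with $\alpha_\ell\ge0$. Let $E$ be the matrix obtained by stacking the $\alpha_\ell E_\ell$, and put $M=E^\top E$. Let $P$ be the spectral projector of $M$ for the eigenvalues at most $1/4$. Define
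$$V_\omega=XW^{-1}\operatorname{Im}P,\qquad a_\omega=XW^{-1}M^+(I-P)E^\top z .$$

*The choice of $Q$.* Fix $\theta$ and an arbitrary set $S$ of blocks. Under $Q$, condition on $N_\ell=0$ for $\ell\in S$. Then set $z_\ell=\alpha_\ell B_\ell\theta+z'_\ell$, where $z'$ is independent of $N$ and has the prior law of $z$. For $\ell\notin S$ we have $\mathbb E\alpha_\ell^2=1$, so (G) and Jensen's inequality give
$$\mathrm{KL}(Q,\nu)\le t\sum_{\ell\in S}\rho_\ell+\sum_{\ell\notin S}\psi(\|B_\ell\theta\|).\tag{8.5}$$
Take $u_\omega=XW^{-1}PW\theta$. The squared Frobenius norm of $XW^{-1}$ is at most $np/\kappa$, so $\|u_\omega\|^2\le np\|D^\top\theta\|^2/\kappa$. Since $z=EW\theta+z'$,
$$a_\omega+u_\omega-X\theta=XW^{-1}M^+(I-P)E^\top z' .$$
This vector is centered. Given $N$, the covariance of $M^+(I-P)E^\top z'$ is $(m_g/G)M^+(I-P)\preceq(4m_g/G)I_p$. Hence
$$\int\|a_\omega+u_\omega-X\theta\|^2dQ\le\frac{4m_g\,np}{G\kappa}.\tag{8.6}$$

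*The dimension.* Let $U$ be spanned by the eigenvectors of $\sum_{\ell\in S}E_\ell^\top E_\ell$ with eigenvalue at most $1/4$. Taking the trace shows that $\operatorname{codim}U\le4G\sum_{\ell\in S}\rho_\ell$. Write $M_U$ for the compression of $M$ to $U$. By the Courant–Fischer theorem,
$$\operatorname{rank}P\le\operatorname{codim}U+e^{t/4}\operatorname{tr}e^{-tM_U}.$$
Under $Q$, $tM_U=\sum_{\ell\notin S}N_\ell A_\ell$, where $A_\ell=(E_\ell^\top E_\ell)_U/\rho_\ell$ lies between $0$ and $I$. Moreover,
$$\ln\mathbb Ee^{-N_\ell A_\ell}=t\rho_\ell(e^{-A_\ell}-I)\preceq-(1-e^{-1})t\rho_\ell A_\ell,\qquad\sum_{\ell\notin S}\rho_\ell A_\ell\succeq\tfrac34I .$$
Since $\frac34(1-e^{-1})-\frac14>\frac15$, inequality (2.1) yields
$$\int\dim V_\omega\,dQ\le4G\sum_{\ell\in S}\rho_\ell+pe^{-t/5}.\tag{8.7}$$
Insert (8.5)–(8.7) in Proposition 3.1 and minimize over $S$. □

### 8.5. Proofs of Section 6

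We first turn a risk bound into an entropy bound. We then show that the entropy bound forces the random kernel to be small.

#### 8.5.1. From risk to entropy

An arrangement has *property $\mathrm E(b)$* if the following holds. For every linear map $X$ from $V$ into a Euclidean space, and all $m\ge0$, $r>0$ and $\delta\in\,]0,1/2]$, the set
$$\{X\theta:\ c(\theta)\le m,\ \|X\theta\|\le r\}$$
can be covered by at most $\delta^{-(m+b)}$ balls of radius $\delta r$.

This property passes to subspaces of $V$, and it is unaffected by rescaling the $B_\ell$. Deleting maps of total rate $\eta$ turns $\mathrm E(b)$ into $\mathrm E(b+\eta)$. Taking $X$ injective and comparing volumes gives
$$\dim U\le c(U)+b\qquad\text{for every subspace }U.\tag{8.8}$$

**Lemma 8.1.** *Suppose that $a>0$ and $\mathcal R(m)\le am+b$ for all $m\ge0$. There is an absolute $C_0\ge1$ such that the blocks of $D^\top$, with rates $c_\ell=C_0aw_\ell$, have property $\mathrm E(C_0(b+1))$.*

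*Proof.* Let $X$ be any matrix with $p$ columns. Suppose that $\theta_1,\dots,\theta_M$ satisfy $w(\theta_i)\le m$ and that the mutual distances of the $X\theta_i$ lie in $]r/2,2r]$. We claim that
$$\ln M\le C(\mathcal R(3m)+1).\tag{8.9}$$

We first pass to a normalized design. Append to $X$ a row $x^\top$ that gives all columns the same positive norm, and call the result $X'$. Put $\eta_i=\theta_i-\theta_1$, and let $\eta_*$ maximize $|x^\top\eta_i|$. Choose $\alpha_i\in[-1,1]$ such that $\eta_i'=\eta_i-\alpha_i\eta_*$ satisfies $x^\top\eta_i'=0$. Then $w(\eta_i')\le3m$.

Some $M'\ge M/16$ of the $\alpha_i$ lie in one interval of length $1/8$. Since $\|X\eta_*\|\le2r$, the corresponding points $X'\eta_i'$ have mutual distances in $[r/4,9r/4]$. We may assume $M'\ge16$, as (8.9) is trivial otherwise.

Rescale $X'$ so that it is normalized. Rescale the $\eta_i'$ so that these distances lie in $[\varepsilon,9\varepsilon]$, where $\varepsilon^2=(\ln M')/162$. The pairwise Gaussian divergences are then at most $(\ln M')/4$. By Fano's inequality, every test errs with average probability at least $1/2$. Applied to the test that rounds an estimator to the nearest point, this gives $\mathcal R(3m)\ge\varepsilon^2/8$, and (8.9) follows.

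Let $\mathcal Z=\{X\theta:w(\theta)\le m\}$, and consider the part of $\mathcal Z$ in any ball of radius $r$. By (8.9), a maximal $r/2$-separated subset of it has at most $e^{3C(am+b+1)}$ points, and the balls of radius $r/2$ around them cover it. Iterating $\lceil\log_2(1/\delta)\rceil\le2\log_2(1/\delta)$ times proves the lemma. □

#### 8.5.2. Well-spread vectors do not survive

**Lemma 8.2.** *Assume $\mathrm E(b)$. Let $A\ge1$, $m\ge0$ and $t,r>0$ with $tr\ge16$. The probability that $K(t)$ contains a vector $\theta$ with*
$$c(\theta)\le m,\qquad\sum_\ell c_\ell\min(1,\|B_\ell\theta\|^2)\ge r,\qquad\sum_\ell c_\ell\|B_\ell\theta\|^2\le Ar\tag{8.10}$$
*is at most $2(16\sqrt A)^{m+b}e^{-tr/12}$.*

*Proof.* Let $N_\ell=N_\ell(t)$, and let $N'$ be an independent copy of $N$. On the event in question, choose such a $\theta$ as a function of $N$. By the inequalities of Markov and Chebyshev, each of the bounds
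$$\sum_\ell N_\ell'\|B_\ell\theta\|^2\le4Atr,\qquad\sum_\ell N'_\ell\min(1,\|B_\ell\theta\|^2)\ge tr/2\tag{8.11}$$
holds with conditional probability at least $3/4$. For the second one, note that the mean is at least $tr\ge16$ and the variance is at most the mean. Our probability is therefore at most $2\mathbb P(\mathcal A)$, where $\mathcal A$ is the event that some $\theta\in K(t)$ satisfies $c(\theta)\le m$ and (8.11).

Condition on $N+N'$. List the points of the two samples as $i\in I$, with block labels $\ell(i)$. Each point belongs to the first sample $I_1$ independently with probability $1/2$. Use the pooled sample as a design:
$$X\theta=(B_{\ell(i)}\theta)_{i\in I}.$$
By $\mathrm E(b)$, the set $\{X\theta:c(\theta)\le m,\ \|X\theta\|^2\le4Atr\}$ is covered by at most $(16\sqrt A)^{m+b}$ balls of radius $\sqrt{tr}/8$. This cover does not depend on $I_1$.

The map $\phi(x)=(\min(1,\|x_i\|))_{i\in I}$ is $1$-Lipschitz. If $\theta$ witnesses $\mathcal A$, then $X\theta$ lies in the covered set, $\phi(X\theta)$ vanishes on $I_1$, and $\|\phi(X\theta)\|^2\ge tr/2$. So the image $z\in[0,1]^I$ under $\phi$ of one of the centers satisfies
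$$\|z\|^2\ge tr/3,\qquad\sum_{i\in I_1}z_i^2\le tr/64 .$$
For a fixed $z\in[0,1]^I$ with $\|z\|^2\ge tr/3$,
$$\mathbb E\exp\Big(-\sum_{i\in I_1}z_i^2\Big)=\prod_{i\in I}\frac{1+e^{-z_i^2}}2\le e^{-0.3\|z\|^2}\le e^{-tr/10}.$$
The second condition thus has probability at most $e^{tr/64-tr/10}\le e^{-tr/12}$. A union bound over the centers concludes. □

#### 8.5.3. Balanced operators

**Lemma 8.3.** *Let an arrangement be $\Delta$-balanced and have property $\mathrm E(b)$ with $b\ge1$. For $t\ge48(1+2\ln(32\Delta))$, we have $\mathbb E\dim K(t)\le3b$.*

*Proof.* Let $m=2^jb$ with $j\ge1$, and suppose that $m/2<c(K(t))\le m$. By Definition 6.1, some $\theta\in K(t)$ has $\max_\ell\|B_\ell\theta\|\le\Delta$, and has $\|B_\ell\theta\|\ge1$ on blocks of total rate at least $m/4$. It satisfies (8.10) with $r=m/4$ and $A=4\Delta^2$.

By Lemma 8.2, this event has probability at most $2(32\Delta)^{2m}e^{-tm/48}\le2e^{-m}$. Hence
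$$\mathbb E\,c(K(t))\le b+\sum_{j\ge1}2^{j+1}b\,e^{-2^jb}\le b+1 .$$
Now apply (8.8). □

#### 8.5.4. General operators

In general, the nonzero coefficients of a vector in the kernel may have very different sizes. We therefore alternate between rescaling and sampling, and multiply the strength of the arrangement by four in each round. Define the *deficiency*
$$\Phi_\lambda(V)=\max_{U\subseteq V}\{\lambda\dim U-c(U)\}\ge0 .$$

**Lemma 8.4.** *Let a scalar arrangement have property $\mathrm E(b)$, and put $\varphi=\Phi_{2\lambda}(V)$. There is a $\lambda$-strong scalar arrangement on a quotient of $V$ with property $\mathrm E(b+\varphi)$, whose random kernel $\bar K$ satisfies $\dim K(t)\le\varphi/\lambda+\dim\bar K(t)$.*

*Proof.* Let $U_0$ maximize $\lambda\dim U-c(U)$. Then
$$0\le\lambda\dim U_0-c(U_0)\le\varphi-\lambda\dim U_0,$$
so $c(U_0)\le\lambda\dim U_0\le\varphi$. Equip $V/U_0$ with the forms that vanish on $U_0$.

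For $U\supseteq U_0$, the total rate of $U/U_0$ is $c(U)-c(U_0)$. By maximality, this is at least $\lambda\dim(U/U_0)$. A vector of total rate at most $m$ in the quotient lifts to one with $c(\theta)\le m+\varphi$, which gives $\mathrm E(b+\varphi)$. Finally, the image of $K(t)$ in the quotient lies in $\bar K(t)$. □

**Lemma 8.5.** *Let a scalar arrangement be $\lambda$-strong and have property $\mathrm E(b)$, with $\lambda\ge1/2$ and $b\ge1$. For $t_*=768(1+2\ln32)$,*
$$\mathbb E\,\Phi_{8\lambda}(K(t_*))\le2b .$$

*Proof.* Rescale as in Lemma 2.2. Let $U$ have dimension $k\ge1$, and let $\theta$ be the sum of an orthonormal basis of $U$ with independent uniform signs. Then $\|\theta\|^2=k$. Put $\sigma_\ell^2=\mathbb E(B_\ell\theta)^2\le1$. We have $\mathbb E(B_\ell\theta)^4\le3\sigma_\ell^4\le3\sigma_\ell^2$. Since $\min(1,x^2)\ge x^2-x^4/4$,
$$\mathbb E\sum_\ell c_\ell\min(1,(B_\ell\theta)^2)\ge\frac14\sum_\ell c_\ell\sigma_\ell^2=\frac{\lambda k}8 .$$
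Also, $\sum_\ell c_\ell(B_\ell\theta)^2=\lambda k/2$ for every choice of signs.

Put $m_k=8\lambda k\ge4k$. It follows that every $k$-dimensional $U$ with $c(U)\le m_k$ contains a vector satisfying (8.10) with $m=m_k$, $r=m_k/64$ and $A=4$. If $m_k\ge b$, Lemma 8.2 shows that $K(t_*)$ contains such a subspace with probability at most
$$2\cdot32^{2m_k}e^{-t_*m_k/768}=2e^{-m_k}.$$
When $\Phi_{8\lambda}(K(t_*))>b$, a maximizing subspace is of this kind for some $k$, and $b<\Phi_{8\lambda}(K(t_*))\le m_k$. Therefore
$$\mathbb E\,\Phi_{8\lambda}(K(t_*))\le b+\sum_{k\ge1}2m_ke^{-m_k}\le b+1\le2b.\qquad\square$$

**Lemma 8.6.** *Let an arrangement on $\mathbb R^p$, with maps into $\mathbb R^G$, have property $\mathrm E(b)$ with $b\ge1$. For $t\ge C\ln\ln(16p)$, we have $\mathbb E\dim K(t)\le11b$.*

*Proof.* *Step 1: strong scalar arrangements.* We prove the following claim by induction on $j\ge0$. Consider a $\lambda$-strong scalar arrangement of dimension at most $p$ with property $\mathrm E(b)$. If $b\ge1$, $\lambda\ge1/2$ and $4^j\lambda\ge\ln p$, then
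$$\mathbb E\dim K(jt_*+1)\le1+2b/\lambda.\tag{8.12}$$
For $j=0$, Lemma 2.1 gives the bound $pe^{-\lambda}\le1$.

For $j\ge1$, condition on the process up to time $t_*$. What follows is the process of the arrangement restricted to $K(t_*)$, which has property $\mathrm E(b)$. Put $\varphi=\Phi_{8\lambda}(K(t_*))$. Apply Lemma 8.4 with $4\lambda$ in place of $\lambda$, and then the induction hypothesis to the quotient. By Lemma 8.5,
$$\mathbb E\dim K(jt_*+1)\le\mathbb E\Big[\frac\varphi{4\lambda}+1+\frac{2(b+\varphi)}{4\lambda}\Big]\le1+\frac{8b}{4\lambda},$$
which is (8.12).

*Step 2: scalar arrangements.* By (8.8), $\Phi_1(V)\le b$. Lemma 8.4 with $\lambda=1/2$ gives a $1/2$-strong quotient with property $\mathrm E(2b)$, at a cost of at most $2b$ dimensions. Take the least $j\ge0$ with $4^j\ge2\ln p$. Then (8.12) yields
$$\mathbb E\dim K(jt_*+1)\le2b+1+8b\le11b .$$

*Step 3: blocks.* Choose $y_1,\dots,y_{2G}\in\mathbb R^G$ such that any $G$ of them are linearly independent. Replace $B_\ell$ by the $2G$ forms $y_i^\top B_\ell$, each with rate $c_\ell/G$. If $B_\ell\theta\ne0$, more than $G$ of these forms are nonzero at $\theta$. So $c(\theta)$ does not decrease, and $\mathrm E(b)$ still holds.

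The $2G$ Poisson processes attached to block $\ell$ have total rate $2c_\ell$. Hence the block kernel at time $2t$ can be coupled to lie inside the scalar kernel at time $t$. Step 2 concludes, since $2(jt_*+1)\le C\ln\ln(16p)$. □

#### 8.5.5. Proof of Theorem 6.1

Theorem 5.1 with $f=X\theta$ gives $\mathcal R(m)\le6(tm+H(t)+1)$ for all $m\ge0$ and $t>0$. Minimizing over $t$ proves the first inequality.

For the second, let $a>0$ and $b$ satisfy $\mathcal R(m)\le am+b$ for all $m\ge0$. Put $a'=C_0a$ and $b'=C_0(b+1)\ge1$. By Lemma 8.1, the blocks with rates $a'w_\ell$ have property $\mathrm E(b')$.

Fix a set $S$ and delete its blocks. The remaining arrangement has property $\mathrm E(b'+a'w(S))$, and it is $\Delta$-balanced if $D$ is. Take $\tau=C_1T$, with $C_1\ge11$ large enough for Lemmas 8.3 and 8.6. The random kernel at time $\tau$ has the law of $K_{J_{\tau a'}\setminus S}$, so
$$\mathbb E\dim K_{J_{\tau a'}\setminus S}\le11\big(b'+a'w(S)\big)\le11b'+\tau a'w(S).$$
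As $S$ is arbitrary, $H(\tau a')\le11b'$. Consequently,
$$\Omega(s)+1\le\tau a's+11b'+1\le C\,T\,(as+b+1).$$
Taking the infimum over $(a,b)$ completes the proof. □
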